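# Scouted Gate Search: Maintaining Exact Grid Distances in Time Sublinear in the Number of Walls

Claude

*Autonomous unpublished manuscript*

## Abstract

A 4-connected unit-cost grid map can be described by $n$ axis-parallel walls that meet only at their endpoints. One shortest path can be computed from this description in near-linear time. This paper shows that such a computation need not be repeated when the map changes. We give a randomized data structure that supports wall insertions, wall deletions, and distance queries between arbitrary cells in $O(n^{1-1/2500})$ expected amortized time. Each answer is exact with high probability. The bound depends neither on the area of the map nor on the length of the updated wall. To our knowledge, it is the first bound for this problem that is sublinear in $n$. The main ingredient is a shortest-path algorithm for networks of Monge matrices that need not be planar or have small separators.

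## 1 Introduction

Exact pathfinding on grids is fast when search follows the structure of the map instead of its cells. Subgoal graphs (Uras, Koenig, and Hernández 2013) search over obstacle corners. Key-Interval A* (Sui 2026) searches over maximal free intervals and carries an arrival-cost profile on each. Sui proposes reusing such preprocessed structure for replanning in dynamic environments. The underlying question is whether an exact planner can answer a query after a change while reading only a vanishing fraction of that structure.

Existing techniques do not provide this guarantee. Recomputation takes $O(n\log n)$ time (Mitchell 1992), or $O(n+h\log h)$ for a triangulated domain with $h$ obstacles (Chen and Wang 2012). Two-point query structures (Wang 2019) are static. Incremental search such as D* Lite (Koenig and Likhachev 2002) has no better worst case than recomputation. Dynamic planar oracles take $\tilde O(N^{2/3})$ time on $N$ vertices (Fakcharoenphol and Rao 2006), or $\tilde O(\sqrt N)$ when all operations are known in advance (Das, Probst Gutenberg, and Wulff-Nilsen 2022). However, the planar graph induced by $n$ walls can have $N=\Theta(n^2)$, and the sparse graph of Clarkson, Kapoor, and Vaidya (1987) is not planar.

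We obtain a sublinear bound through three contributions: (1) a decomposition of the map into a network of *gates*, each a bundle of parallel intervals, such that a long wall mostly disables connections and invalidates little else; (2) Scouted Gate Search, which computes exact distances in such a network while skipping most intervals; and (3) the resulting dynamic distance structure (Theorem 3).

The search rests on two facts. Among the exponentially many gate sequences, few can carry many different cost profiles. These sequences are tabulated and crossed in one step. Along all other sequences, a small random sample of wavefronts is enough to prune almost all the others.

Several tools come from earlier work. Wavefronts are propagated in the manner of Mitchell, Mount, and Papadimitriou (1987), with a variant of the Monge heaps of Fakcharoenphol and Rao (2006). The analysis uses the product bound of Gawrychowski, Gorbachev, and Kociumaka (2024), and sampling arguments of Clarkson and Shor (1989) and Ullman and Yannakakis (1991).

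## 2 Preliminaries and Notation

Cells are points of $\mathbb Z^2$, and cells at distance one are joined by an edge of unit cost. A *wall* is a horizontal or vertical segment with endpoints in $(\mathbb Z+\frac12)^2$. It removes the edges that it crosses. A *map* is a set of $n$ walls, any two of which share at most a common endpoint. Four permanent walls form a frame that encloses the others without touching them.

A map with blocked cells is represented by the edges of its obstacle boundaries. Toggling one cell then takes $O(1)$ wall updates, as does adding or removing a free-standing rectangle of any size.

Coordinates fit in a machine word, and $\tilde O$ hides factors polylogarithmic in $n$. We use standard orthogonal range searching and ray shooting without further comment.

The *free space* $P$ is the region inside the frame minus the open $L_\infty$-neighborhoods of radius $\frac12$ of the walls. The four cells around a wall endpoint are *key cells*. A *track* is a maximal horizontal or vertical segment of $P$ through a key cell or through one of the query cells $s,t$. All paths are rectilinear, and an *L-path* has at most one bend.

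**Definition 1 (Reflex Point).** Let $R$ be a finite union of closed, possibly degenerate, axis-parallel rectangles. A point of $R$ is *reflex* if $R$ is not locally a product of two intervals there.

Intersections of products are products. Hence every reflex point of $P$, or of its intersection with a rectangle, is a key cell. The next two lemmas are versions of classical facts (Larson and Li 1981; Clarkson, Kapoor, and Vaidya 1987).

**Lemma 1 (Straightening).** *Any two connected points $p,q\in R$ are joined by a shortest path that is a chain of L-paths whose joints are reflex points.*

*Proof.* By induction on distance, assume that no shortest path has a reflex point in its interior. Take one with the fewest bends, and suppose it has at least two. Say it goes right from $p$ to $a$ and then vertically to $b$.

Along $ab$, the set $R$ is locally a product, and it extends to the left at $a$. So $ab$ can slide left. If the third leg goes left, this shortens the path. Otherwise sliding preserves the length. The segment then meets no reflex point before reaching $p$, where a bend disappears. Both cases are contradictions. ∎

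In particular, distances between cells in $P$ equal grid distances, and some shortest $s$–$t$ path lies on tracks.

**Lemma 2 (Connector).** *Given $K\subseteq R$ and the four maximal rays in $R$ from each point of $K$, one can build in $\tilde O(|K|)$ time a graph whose edges represent paths in $R$, and in which any two points of $K$ joined by an L-path are at their Manhattan distance.*

*Proof.* Consider L-paths that go right and then up; the other types are symmetric. They correspond to intersections of rightward and downward rays. A segment tree with secondary range trees covers these intersections by bicliques of total size $\tilde O(|K|)$.

In each biclique, join every ray origin to the crossing of the topmost horizontal ray with the leftmost vertical ray. Every pair in the biclique has a monotone path along the rays through that crossing. ∎

We call this graph the *connector* of $K$.

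A matrix is *Monge* if $M[i,j]+M[i',j']\le M[i,j']+M[i',j]$ whenever $i<i'$ and $j<j'$. An *atom* is a position $(i,j)$ where the inequality is strict for $i'=i+1$ and $j'=j+1$. We write $\operatorname{core}(M)$ for the number of atoms. We use three standard facts:

- The first row attaining a column's minimum is nondecreasing in the column.
- The min-plus product $\otimes$ of Monge matrices is Monge, and its smallest witness is nondecreasing in both indices.
- In a graph drawn in a disk, the distances between two disjoint boundary arcs, suitably ordered, form a Monge matrix.

**Lemma 3 (Gawrychowski, Gorbachev, and Kociumaka 2024).** *For Monge matrices, $\operatorname{core}(A\otimes A')\le 2\operatorname{core}(A)+2\operatorname{core}(A')$.*

*Proof.* We include the argument for completeness. Let $W$ be the smallest witness and $(i,k)$ an atom of the product. The four relevant witnesses lie between $W(i,k)$ and $W(i+1,k+1)$. So $A$ has an atom $(i,a)$ with $W(i,k)\le a<W(i+1,k+1)$.

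If $W(i,k+1)\ge W(i+1,k)$, then $a$ lies in $[W(i,k),W(i,k+1))$ or in $[W(i+1,k),W(i+1,k+1))$. Each alternative determines $k$, so $(i,a)$ is charged at most twice. Otherwise, charge an atom of $A'$ symmetrically. ∎

The next lemma adapts the pivot counting of Klein (2005).

**Lemma 4 (Sparse Core).** *Let $M$ be the distance matrix between two boundary arcs of an undirected graph $H$ drawn in a disk. Suppose the same distances are realized by a possibly nonplanar graph with $e$ edges, each representing a path of $H$. Then $\operatorname{core}(M)\le 2e$.*

*Proof.* Let $x_i$ be the row vertices and $y_j$ the column vertices. Call a directed edge $(u,v)$ of length $\ell$ *tight* for $z$ if $\varphi(z)=d(z,v)-d(z,u)$ equals $\ell$.

The function $\varphi$ is at most $\ell$. It never decreases along a shortest path toward $u$ and never increases along one toward $v$. Thus $\{\varphi=\ell\}$ and $\{\varphi<\ell\}$ are both connected, and they cannot alternate around the boundary. Hence there is at most one $i$ for which $(u,v)$ is tight for $x_i$ but not for $x_{i+1}$. Let $e_i$ count such edges, so that $\sum_i e_i\le 2e$.

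Put $\Delta(z)=d(x_{i+1},z)-d(x_i,z)$, and follow a shortest $x_i$–$y_j$ path in the sparse graph. All its edges are tight for $x_i$, and $\Delta$ is constant along those also tight for $x_{i+1}$. So $\Delta(y_j)$ equals $\Delta(x_i)$ or the value at the head of one of the $e_i$ edges. Since $\Delta(y_j)$ is monotone in $j$, row $i$ has at most $e_i$ atoms. ∎

## 3 Preprocessing

Set
$$r=\lceil n^{1/1200}\rceil,\qquad m=r^{27},\qquad B=r^{66}.$$
The structure is rebuilt after each *phase* of $B$ updates. Walls present at the start of the phase are *old*. The size bounds in this section hold with high probability, simultaneously for all update sequences.

### 3.1 Base Map

Deleting one wall can lengthen many tracks, so we set such walls aside in advance. Shoot four rays from every old key cell. The *list* of a ray consists of the first $B+1$ old walls that it crosses.

Sample the rays with probability $\Theta(n^{-1/3}\log n)$. A non-frame wall is *heavy* if it occurs in a sampled list, and the other old walls are *base walls*. There are $\tilde O(Bn^{2/3})$ heavy walls. Every non-frame base wall occurs in at most $n^{1/3}$ lists.

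Let $P_0$ be the free space of the base walls. The *old tracks* are the maximal horizontal and vertical segments of $P_0$ through old key cells. During the phase, a current wall is *special* if it is heavy or newly inserted. A grid edge is *fresh* if it lies on a current track but on no old track.

### 3.2 Rooms and Strips

Prolong both ends of every old track by distinct amounts in $(0,\frac14)$, assigned in random order. The new ends are *tips*. They lie outside $P_0$, and old tracks now meet only in proper crossings.

The *skeleton* is a set of old tracks chosen in two steps.

1. Sample each old track with probability $1/m$, and add the tracks through key cells of heavy walls and of the frame. Mark their tips. If the unit square around a heavy endpoint has four free sides in $P_0$, also mark its center. These are the *early marks*.
2. The *view* of an early mark consists of the maximal horizontal and vertical segments through it that cross no sampled track. Add every old track crossed by more than $\sqrt n$ views, and mark its tips.

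There are only polynomially many combinatorially different rectangles. Hence an open rectangle or segment that meets no sampled track of one orientation meets $\tilde O(m)$ old tracks of that orientation. The same holds for tips. There are $\tilde O(n/m)$ early marks, so Step 2 adds $\tilde O(\sqrt n)$ tracks.

A face of the skeleton is *plain* if its closure contains no mark. A plain face is a rectangle with exactly four vertices, and its sides lie in $P_0$. It contains no endpoint of a heavy wall.

Through each marked tip in turn, draw a *cut* perpendicular to its track. Extend the cut both ways until it meets the skeleton, the frame, or an earlier cut. This divides the non-plain faces into closed rectangles, called *rooms*. Every room contains a mark, namely its marked center or the tip of the last cut drawn on its boundary. So there are $\tilde O(n/m)$ rooms. Each room and each plain face meets $\tilde O(m)$ old tracks.

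A *door* is an edge of the skeleton between a plain and a non-plain face. A *strip* is a maximal row or column of plain faces. Its two ends are doors, and its other two sides are its *rails*. A room borders $O(1)$ doors, so there are $\tilde O(n/m)$ doors and strips.

A base wall crosses no old track, and one that lies inside a strip has a tip next to it in that strip. Hence a strip contains $\tilde O(m)$ base walls.

Each plain face lies in one horizontal and one vertical strip. We treat these as separate objects, which is how planarity is lost. Rooms, doors and strips are found by ray shooting in $\tilde O(n)$ time, without listing the plain faces.

Call a room *touched* if it contains $s$ or $t$, meets a fresh edge, or contains a point where a special wall crosses a grid edge of $P_0$.

**Lemma 5 (Locality).** *At any time in the phase, the fresh edges lie on $O(Bn^{1/3})$ tracks, and $\tilde O(B^2n^{5/6})$ rooms are touched. The latter bound also covers the crossings of fresh edges with room sides, and the time to list these objects.*

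*Proof.* Only $O(B)$ tracks pass through $s$, $t$ or a new key cell. Any other track with a fresh edge follows an old ray through the first base wall on that ray. This wall and all earlier old walls on the ray have been deleted, so the wall is in the ray's list. This gives $O(Bn^{1/3})$ tracks. To find them, store each ray with its first base wall whenever that wall is in its list.

Each such track splits into $O(B)$ single edges that cross deleted base walls and $O(B)$ segments in $P_0$. Similarly, the edges of $P_0$ crossed by a special wall split into $O(B)$ *runs*, each spanning a rectangle in $P_0$ that contains no old wall endpoint. This is because only deleted walls can touch the special wall's interior. A heavy wall forms a single run.

Consider first a single edge. A cut that crosses it comes from a tip that protrudes farther than all intervening marked tips facing the same way. Since the prolongations are in random order, there are $O(\log n)$ such cuts.

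Now let $\sigma$ be a fresh segment in $P_0$, or the part of a wall along one run. Assume it is vertical. A maximal vertical segment of $P_0$ through cells that is not an old track has no reflex point. Both horizontal edges at its end cell are free, because walls meet only at endpoints. It can therefore slide one column in either direction.

Sliding repeatedly shows that $\sigma$ lies strictly between the vertical sides of a rectangle $Q\subseteq P_0$ of the same height. These sides lie on old tracks, and no vertical old track lies between them. The rectangle $Q$ contains no tip, since tips lie outside $P_0$. It contains no marked center, since both columns next to such a center are old tracks and runs avoid old endpoints.

All but $O(1)$ of the rooms meeting $\sigma$ are crossed by it from bottom to top. The mark $z$ of such a room lies to the left or right of $Q$. The horizontal segment from $z$ to $\sigma$ stays in the room, so it crosses a side of $Q$ but no skeleton track. That side is therefore not in the skeleton, and at most $\sqrt n$ views cross it.

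Adding the marks of Step 2, we find that $\sigma$ meets $\tilde O(\sqrt n)$ rooms. For a heavy wall, both sides of $Q$ are in the skeleton, so $\sigma$ meets $O(1)$ rooms. Summing over all edges, segments and runs gives the bound. ∎

### 3.3 Gate Network

Rooms and doors form a planar graph in which two are adjacent if they share a segment. By the separator theorem (Lipton and Tarjan 1980), removing $\tilde O(n/(m\sqrt r))$ of them leaves components of size at most $r$. We also remove the doors of removed rooms. The remaining doors are *kept*.

A *piece* is a removed room, or the union of the rooms of one component. Its graph consists of the old tracks clipped to it. Its boundary splits into $O(r)$ *sides*: the interiors of its kept doors, the other open segments between corners of its rooms, and the remaining corners.

The *ports* of an open side are its crossings with old tracks. A corner side has one port if it lies on a track. Sides without ports are ignored. Sides other than kept doors are *permanent*. Apart from corners, they border removed rooms or removed doors, so they have $\tilde O(n/\sqrt r)$ ports in total.

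A piece may have holes. As is usual for planar graphs (Mozes and Wulff-Nilsen 2010), we open it along shortest paths.

**Lemma 6 (Disk Form).** *The graph of a piece can be cut along $O(r)$ paths, called branches, into a graph drawn in a disk. The boundary carries the original sides and two new sides per branch, each with $\tilde O(rm)$ ports. Moreover:*

1. *Every path between original ports can be replaced by a walk that is no longer and crosses each branch at most once.*
2. *Every distance matrix between the ports of two boundary arcs has core $\tilde O(r^2m)$.*

*Proof.* The graph is a union of $\nu=\tilde O(rm)$ segments. Make it connected with $O(\nu)$ noncrossing edges of a prohibitive length $\Omega$, larger than any distance in the map. Attach to each port a zero-length pendant edge leaving the piece, and draw a curve through the pendant ends of each side.

Let $T$ be the part of a shortest-path tree that leads to the first pendant end of each side. Together with the curves, $T$ forms a plane tree, so cutting the sphere along it leaves a disk. Split $T$ at its root and its branching vertices to obtain the branches, and make all their vertices ports. Join consecutive boundary ports by edges of length $\Omega$.

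A branch is a shortest path, and a straight segment is the unique shortest path between any two of its points. So a branch meets each segment in a connected set and has $O(\nu)$ vertices. If a walk crosses a branch twice, the section between the crossings can be replaced by part of the branch and at most one crossing. This proves (1).

For (2), delete the vertices of $T$ and all artificial edges. What remains is a union $A$ of $O(r\nu)$ segments. Call their ends, and the vertices incident with deleted edges, *terminals*.

A face of $A$ without terminals is a rectangle with four vertices. Fill these faces in. The other faces have $O(r\nu)$ vertices in total. Indeed, on each boundary walk, convex turning exceeds reflex turning by at most a full turn, and reflex turns occur only at terminals.

These vertices include all reflex points of the filled set. An axis-parallel segment starting at one of them cannot enter a filled rectangle, since no vertex lies inside a side of such a rectangle. By Lemmas 1 and 2, their connector in $A$ preserves their distances. Adding the $O(r\nu)$ other edges of the cut graph and applying Lemma 4 proves (2). ∎

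A strip is also a disk, with its two doors as sides and with distances measured in its part of $P_0$. It has $\tilde O(m)$ ports and reflex points. Lemmas 1, 2 and 4 bound the core of its door-to-door matrix by $\tilde O(m)$.

**Definition 2 (Gate Network).** A *gate network* is a directed graph on $c$ gates with in- and out-degree at most $D$. Each gate has an ordered list of at most $\mu$ ports. Each arc $gg'$ has a matrix $M_{gg'}$ of positive costs from the ports of $g$ to those of $g'$.

The arcs leaving a gate are ordered so that their matrices, placed side by side, form a Monge matrix. The arcs entering a gate are ordered so that their matrices, stacked, form a Monge matrix. We write $\kappa\ge c$ for a bound on the total core of these $2c$ matrices.

Each side of a disk gives an entering gate and a leaving gate, with ports ordered from left to right in the direction of travel. Along a kept door or a branch, we identify the leaving gate of each side with the entering gate of the other. An arc joins the gate entering a disk through one side to the gate leaving it through any other side, and carries the distances in that disk. Costs are made positive in Section 5. The resulting gate network has
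$$c=\tilde O(n/m),\quad D=O(r),\quad \mu=\tilde O(rm),\quad \kappa=\tilde O(r^2n). \tag{1}$$

Distances between ports of the same side are stored separately. Halving the side recursively splits them into Monge matrices, with each port in $O(\log n)$ of them. We preprocess these matrices for range minima in rows.

## 4 Scouted Gate Search

This section applies to any gate network and any length bound $L$. A *route* is a walk $\omega=g_0\cdots g_t$ with $1\le t\le L$. Its matrix $M_\omega$ is the min-plus product of its arc matrices.

A *request* specifies a set of disabled arcs, a set $E$ of *exposed* gates, and an auxiliary digraph $X$ with positive costs and a source $s$. The vertices of $X$ include all ports of $E$. The graph $X$ may contain *Monge blocks*: complete bipartite graphs with a Monge cost matrix preprocessed for range minima. A block contributes only its numbers of rows and columns to the size $|X|$.

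A route is *admissible* if it starts in $E$, has no interior gate in $E$, and uses no disabled arc. The task is to compute the distances $d(\cdot)$ from $s$ in the graph formed by $X$ and the matrices of all admissible routes that end in $E$.

### 4.1 Routes and Profiles

Order the routes leaving a gate lexicographically. Order the routes entering a gate lexicographically as well, reading them backward.

**Lemma 7 (Route Order).** *For routes leaving one gate, none a prefix of another, the matrices placed side by side form a Monge matrix. For routes entering one gate, none a suffix of another, the stacked matrices form a Monge matrix.*

*Proof.* It suffices to consider two routes. Suppose they separate at a gate $h$, continuing to $h_1<h_2$. Every witness in $h_1$ precedes every witness in $h_2$, so their two matrices from $h$ onward are jointly Monge. Multiplying by the common prefix preserves this. The second claim is symmetric. ∎

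A *profile* at $g$ is a row of some $M_\omega$ with $\omega$ ending at $g$, taken up to an additive constant. Put $w=\lceil\sqrt{\kappa/c}\,\rceil$. A route is *wide* if its rows have more than $w$ distinct profiles, and *narrow* otherwise. Extensions of narrow routes are narrow.

**Lemma 8 (Few Profiles).** *There are $O(L^4\kappa)$ profiles and $O(L^4\kappa/w)$ wide routes.*

*Proof.* Let $I_t(g)$ stack the matrices of all routes of length $t$ entering $g$. Let $O_t(g)$ concatenate those leaving $g$. Let $i_t$ and $o_t$ be their cores summed over all gates, and put $\kappa_t=i_t+o_t$.

The matrix $I_{a+b}(g')$ is a stack of blocks $I_a(g)\otimes M_\beta$, one for each route $\beta$ of length $b$ from some $g$ to $g'$. The blocks with the same $g$ are disjoint column ranges of $I_a(g)\otimes O_b(g)$. By Lemma 3, the atoms inside blocks number at most $2i_a+2o_b$ overall.

Consider an atom in column $j$ between consecutive nonempty blocks $\beta<\beta'$. Suppose all rows of $I_b(g')$, from the first of $\beta$ to the last of $\beta'$, had the same increment from column $j$ to column $j+1$. Then every row of both blocks would have that increment, and there would be no atom. So $I_b(g')$ has an atom in this range. Each of its atoms lies in at most two such ranges, which gives at most $2i_b$ atoms between blocks.

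Adding the symmetric bound yields $\kappa_{a+b}\le2\kappa_a+4\kappa_b$. Therefore
$$\kappa_t\le 6^{\lceil\log_2t\rceil}\kappa\le 6t^3\kappa .$$
Consecutive rows with no atom between them have the same profile. So there are at most $\sum_{t\le L}(c+\kappa_t)$ profiles, and each wide route accounts for at least $w$ atoms. ∎

We enumerate the profiles breadth-first. For each profile we store a range-minimum table and, for each outgoing arc, the resulting profile and additive offset. We also store the profile and offset of every row of every route whose proper prefixes are all wide. This takes $\tilde O(L^4D\mu^2\kappa)$ time.

### 4.2 Contests

A *contest* is a Monge matrix whose columns are divided into consecutive groups. The *owner* of a column is the first row that attains its minimum. A row *wins* a group if it owns one of its columns. The *time* of the win is the row's smallest owned entry in that group.

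Owners are monotone. Hence any $a$ rows have at most $a+b$ wins among $b$ groups.

**Lemma 9 (Online Contest).** *Suppose rows are inserted during a simulation in increasing time, and every row is inserted before the contest is examined at the time of any of its wins. Suppose that comparing the positions of two rows and finding a range minimum in a row take $\tilde O(1)$ time. Then exactly the wins can be reported, at their times, in $\tilde O(1)$ amortized time per insertion and report.*

*Proof.* Keep the current owners in a search tree, each with its interval of columns. A new row takes an interval next to the boundary between its predecessor and its successor, and binary search finds this interval.

Store each owner's interval, minus the groups already reported for it, as a set of ranges keyed by their minima. An insertion trims $O(1)$ ranges and deletes others. A report splits one range.

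When a key becomes due, the true owner of its column has an entry no larger and has thus been inserted. So the report is a true win. Conversely, a true owner keeps its columns from its insertion onward, so its wins are reported on time. ∎

### 4.3 Algorithm Description

A *source* is a port $x$ of an exposed gate with $d(x)<\infty$. A *wave* $(x,\omega)$ consists of a source and an admissible route from its gate. Its value at a port $y$ of the last gate is $d(x)+M_\omega[x,y]$. We represent it by a profile and an offset, so extending it by one arc takes a table lookup. Waves are ordered by route, read backward, and then by source.

An admissible route is a *frontier route* if all its proper prefixes are wide and it either is narrow or ends in $E$. By Lemma 8, the number of frontier routes is
$$F=O(Dc+DL^4\kappa/w).$$
They are listed from the stored routes at the start of the request. The search maintains four kinds of contests, which are Monge by Lemma 7.

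- The **launch contest** of an exposed gate has its sources as rows and one group of columns for each frontier route leaving it.
- The **transit contest** $(g,t)$, for $g\notin E$, has waves of length $t$ ending at $g$ as rows. The ports of $g$ form one group.
- The **arrival contest** of an exposed gate has waves ending there as rows. Each port is its own group.
- Each Monge block of $X$ is a contest with singleton groups.

Each source is independently made a *scout* with probability $p=1/(L^2D)$. The search runs Dijkstra's algorithm on $X$, interleaved with the contests by the following rules.

1. When a vertex is settled, relax its edges and insert it into its Monge blocks and its launch contest. If it is a scout, also insert all its one-arc waves into their contests.
2. When a launch contest reports $(x,\omega)$, insert this wave into its transit or arrival contest. We say that it is *launched*.
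3. When a transit contest reports a wave, insert all its admissible one-arc extensions.
4. When an arrival contest or a Monge block reports a column, relax that vertex with the reported value.

Among events with equal times, those of Rule 2 go first. Scouts are not needed for correctness. They serve to defeat launched waves early.

The operations required by Lemma 9 are available. Each contest keeps its routes in a search tree, so rows can be compared in $\tilde O(1)$ time after $\tilde O(L)$ work to locate a route. A frontier route is located only once. Range minima within one route come from the profile tables.

For ranges spanning several groups of a launch contest, note that the matrix of group minima is Monge. A Monge matrix with $b$ columns can be preprocessed in $\tilde O(b)$ time to answer row range minima in $\tilde O(1)$ time (Kaplan et al. 2012).

### 4.4 Correctness and Cost Evaluation

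For the analysis, define all waves and launch contests using the true distances. Let $\mathcal F$ consist of all waves of scouts, all launched waves, and all their admissible extensions. Its members are the rows of the transit and arrival contests.

The next lemma holds for any family of waves closed under admissible extension. A *winner* is a wave of the family that owns a port in a transit contest. The *parent* of a wave is obtained by removing its last arc. A source all of whose waves belong to the family counts as a member of length zero.

**Lemma 10 (Slow Branching).**

1. *If a wave owns a port and its parent is a member of positive length, then the parent owns the preceding port of an optimal path along the route.*
2. *Fix a gate and a length. Any $a$ members with this last gate and length have at most $a+D-1$ winning children. If the members use $a'$ routes, their winning children use at most $a'+D-1$ routes.*

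*Proof.* If another wave beat the parent at the preceding port, its extension by the same arc would beat the child. This includes ties, since appending an arc preserves the order. This proves (1).

For (2), form the matrix whose rows are the members and whose columns are the ports of the next gates. It is a product of Monge matrices. If a child owns a port, its parent is the first minimum of that column. Hence the pairs (parent, next gate) form a monotone chain. The same holds after identifying parents with the same route. ∎

**Theorem 1 (Gate Search).** *After $\tilde O(L^4D\mu^2\kappa)$ preprocessing of a gate network, every request is answered exactly in expected time*
$$\tilde O\big(|X|+L^6D^3\sqrt{c\kappa}\big).$$

*Proof.* We show by induction on time that the search reports exactly the wins defined above and settles vertices at their true distances.

Consider a wave that owns a port. If its parent belongs to $\mathcal F$, then Lemma 10(1) and positive costs show that Rule 1 or Rule 3 inserted it strictly earlier. Otherwise it is a launched wave. It then owns the same port in its launch contest, because the owner there belongs to $\mathcal F$. So Rule 2 inserts it on time, and Lemma 9 applies.

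Now suppose that a shortest path to $y$ ends with the route $\omega$. Some prefix $\omega'$ of $\omega$ is a frontier route. Let $x'$ own, in the launch contest, the port at which this path completes $\omega'$. Then $(x',\omega)\in\mathcal F$ has value at most $d(y)$ at $y$. Every value is the length of a real walk, so the arrival contest reports $y$ at time $d(y)$. This proves correctness.

It remains to count winners. For a set $Z$ of sources, let $\mathcal F(Z)$ be the family of all their waves. By Lemma 10(1), its winners form a forest rooted at $Z$. Call $x$ *irregular in $Z$* if its tree branches or contains a wave with a narrow route.

By Lemma 10(2), the forest has at most $LcD$ branching nodes, and its winners of length $t$ use at most $c+tcD$ routes. A narrow route has at most $w$ winners, since two waves with the same profile cannot both own ports. Hence, for every $Z$, the number of irregular sources is at most
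$$\Lambda=O(L^2cDw).$$

Now let $Z$ be the set of scouts, and let $Y$ be the set of sources $x$ that are irregular in $Z\cup\{x\}$. The event $x\in Y$ is independent of the event $x\in Z$. Therefore
$$p\,\mathbb E|Y|=\mathbb E|Y\cap Z|\le\Lambda .$$

We claim that every narrow winner $(x,g_0\cdots g_t)$ of $\mathcal F$ has $x\in Y$. Let $y_1,\dots,y_t$ be an optimal path to a port that it owns. At $y_t$ it beats all waves of length $t$ from $Z\setminus\{x\}$. As in Lemma 10(1), its prefix of length $i$ then beats all such waves of length $i$ at $y_i$.

So in $\mathcal F(Z\cup\{x\})$, the source $x$ has a winner in every contest $(g_i,i)$. If its tree does not branch, the winner of length $t$ follows exactly $g_0\cdots g_t$, which is narrow. This proves the claim.

The winners of $\mathcal F$ form a forest whose roots are scouts or launched waves. A launched winner is narrow, so its source lies in $Y$. By monotonicity in the launch contests, there are at most $|Y|+F$ such roots. By Lemma 10(2), the expected number of winners is at most
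$$L\big(p|X|+\Lambda/p+F+LcD\big).$$

Each winner and each scout costs $\tilde O(DL)$ time. All other work, including all launches, costs $\tilde O(|X|+LF)$. Substituting $p$, $\Lambda$ and $F$ gives $\tilde O(|X|+L^6D^3(cw+\kappa/w))$, which is the stated bound. ∎

## 5 Theoretical Properties

We now answer a query $(s,t)$ with one request to the network of Section 3. The following objects are *dirty*, and all others are *clean*:

- a piece with a touched room;
- a plain face containing $s$, $t$, or an endpoint of a wall inserted or deleted in this phase;
- a strip that contains a dirty face or has a door on a dirty piece.

Disable the arcs of dirty pieces, dirty strips, and strips met by a special wall. Expose the gates of permanent sides, removed doors, and doors of dirty strips.

Let $K$ consist of the following points, insofar as they lie in $P$:

- $s$, $t$, the exposed ports, and the key cells of inserted walls;
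- for each room of a dirty piece and each dirty face, its corners, the crossings of old tracks in it, and the points where an old track or fresh edge meets its boundary perpendicularly;
- the key cells of base walls inside dirty strips.

The graph $X$ consists of the connector of $K$ in $P$, the same-side Monge blocks of the exposed sides of clean pieces, and zero-length edges linking copies of the same point. Let $G$ be the union of $X$ and the enabled arcs.

**Lemma 11 (Distance Preservation).** *If $s$ and $t$ are connected in the current map, their distance in $G$ equals their grid distance. Otherwise it is at least $\Omega$.*

*Proof.* Consider a walk in $G$ that uses no prohibitive edge. It follows paths of $P$, except that in clean pieces it may enter a dead-end stub of a blocked grid edge and return. So it is at least as long as a shortest grid path.

Conversely, let $\pi$ be a shortest path on current tracks. For this proof, count dirty faces as rooms. Cut $\pi$ where it passes from one room to another, or between a room and the rest of the map. A stretch along a skeleton edge is assigned to the rooms on one fixed side of that edge, a non-plain side if there is one.

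Each cut point is then a common corner of rooms or a point where a track meets a room side perpendicularly. In a dirty face or piece it belongs to $K$. Where $\pi$ enters or leaves a clean piece, it is a port.

A part of $\pi$ in a clean piece uses no fresh edge, so it is a path in the piece's graph. A part in any other room joins two points of $K$, and all reflex points in that room belong to $K$. By Lemmas 1 and 2, the connector realizes it.

Every remaining part runs from a point $u$ to a point $v$ in the union $U$ of the closed clean plain faces. Let $P'$ be $U$ minus the neighborhoods of the special walls only. Special walls have no endpoints in $U$, which has two consequences:

- Every reflex point of $P'$ is a skeleton vertex on a room, and so belongs to $K$.
- In a *substrip*, meaning a maximal row or column of clean plain faces, every component of $P'$ is a rectangle.

If $u$ is not a skeleton vertex, it lies inside an end of a substrip $S$. A path in $U$ can leave $S$ only through a rail. We distinguish two cases.

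*Case 1: $u$ is not a skeleton vertex, and the part avoids the rails of $S$.* The part joins the two ends of $S$, since returning to the same end would not be shortest. If the strip is dirty, then $u$, $v$ and the reflex points of $P\cap S$ lie in $K$, and the connector realizes the part.

If the strip is clean, then $u$ and $v$ are ports. No special wall runs along the strip, since it would cross a door and touch a room. None runs across it, since it would block the part. So the strip's arc is enabled and realizes the part.

*Case 2: otherwise.* If $u$ is a skeleton vertex, put $u'=u$. If not, let $a$ be the first point of the part on a rail of $S$. The rectangle of $P'$ containing $u$ and $a$ also contains the corner $u'$ of $S$ between them. Replace the section from $u$ to $a$ by the monotone path through $u'$.

Apply the same replacement at $v$ to the path from $u'$ to $v$, obtaining $v'$. This path does reach a rail, because $u'$ is a skeleton vertex. The straight sections $uu'$ and $v'v$ lie in a clean piece or in the connector.

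Finally, apply Lemma 1 in $P'$ between $u'$ and $v'$. Every leg of the resulting chain has an end at a skeleton vertex and stays in $U$. It therefore follows sides of plain faces and lies in $P$. The connector realizes this chain.

We have obtained a path of the same length as $\pi$, and Lemma 6(1) converts its sections in pieces into arcs and same-side moves. Being shortest, the path traverses no strip twice, since it would otherwise leave a straight free door and return to it. So same-side moves occur only at exposed sides, where $X$ provides them. ∎

To make routes short, we additionally expose each kept door with probability $r^{-1/2}$, and set $L=\Theta(r^{3/2}\log n)$. To make costs positive, we scale all lengths to integers, multiply them by $n^{10}$, and add one to every edge and matrix entry. This changes no Monge inequality, and rounding recovers the original distance. We then run Scouted Gate Search.

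**Theorem 2 (Optimality).** *The returned value is never smaller than the grid distance from $s$ to $t$, and equals it with high probability. Values of at least $\Omega$ are reported as infinite.*

*Proof.* The first claim follows from Lemma 11. For the second, fix the path constructed in its proof, which does not depend on the sampled doors.

This path crosses each kept door at most once. It uses $O(r)$ arcs between consecutive doors or exposed gates. With high probability, every $\Theta(\sqrt r\log n)$ consecutive kept doors on it include a sampled one. The path then splits into edges of $X$ and admissible routes, and Theorem 1 applies. ∎

**Theorem 3 (Sublinear Replanning).** *Consider a 4-connected unit-cost grid with $n$ axis-parallel walls that meet only at endpoints, with coordinates fitting in a machine word. After $O(n^{1.06})$ expected preprocessing time, wall insertions, wall deletions, and distance queries between arbitrary cells take $O(n^{1-1/2500})$ expected amortized time each. Every answer is exact with high probability.*

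*Proof.* Correctness is Theorem 2. The distance matrices of all disks are computed by Dijkstra's algorithm in $\tilde O(r^3m^2n)$ time. By (1), the preprocessing of Theorem 1 dominates a rebuild and takes
$$\tilde O(r^{11}m^2n)=\tilde O(r^{65}n)=O(n^{1.06})$$
time. Spread over a phase, this is $\tilde O(n/r)$ per update. Between rebuilds, an update is only recorded and applied to the ray-shooting structures.

For a query, the permanent sides and sampled doors have $\tilde O(n/\sqrt r)$ ports. Each touched room makes at most $r$ rooms dirty, and each of these contains $\tilde O(m^2)$ crossings of old tracks. There are $O(B)$ dirty faces. By Lemma 5, all other exposed ports and points of $K$ therefore number
$$\tilde O(B^2rm^2n^{5/6})=\tilde O(r^{187}n^{5/6})=O(n^{0.99}).$$
One range query per strip decides whether a special wall meets it. Hence the request is built in $\tilde O(n/\sqrt r)$ time and has that size.

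The remaining term of Theorem 1 is
$$L^6D^3\sqrt{c\kappa}=\tilde O\big(r^{13}n/\sqrt m\big)=\tilde O(n/\sqrt r).$$
Thus a query takes $\tilde O(n^{1-1/2400})$ expected time. If a size bound of Section 3 fails, the running time remains polynomial, so these events contribute negligibly to the expectation. ∎

The first move of an optimal path is obtained from four further queries, one for each neighbor of $s$.

## 6 Conclusion and Future Work

We showed that exact distances on a changing 4-connected unit-cost grid can be maintained, with high probability, in expected amortized time polynomially smaller than the number of walls. The structure tabulates the few gate sequences that carry many cost profiles and prunes the others with randomly chosen scouts. The exponent has not been optimized, and we make no claim of practical speed.

It remains open to determine the correct exponent and to remove randomization. Another goal is a bound in the number of key intervals or obstacles, which can be much smaller than the number of walls. Theorem 1 does not use grid geometry, so it may also apply to 8-connected grids and weighted terrain, for which we have no counterpart of Section 3.

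## References

Chen, D. Z.; and Wang, H. 2012. Computing $L_1$ Shortest Paths among Polygonal Obstacles in the Plane. arXiv:1202.5715.

Clarkson, K. L.; Kapoor, S.; and Vaidya, P. M. 1987. Rectilinear Shortest Paths through Polygonal Obstacles in $O(n(\log n)^2)$ Time. In *SoCG*.

Clarkson, K. L.; and Shor, P. W. 1989. Applications of Random Sampling in Computational Geometry, II. *Discrete & Computational Geometry* 4.

Das, D.; Probst Gutenberg, M.; and Wulff-Nilsen, C. 2022. A Near-Optimal Offline Algorithm for Dynamic All-Pairs Shortest Paths in Planar Digraphs. In *SODA*. arXiv:2606.01809.

Fakcharoenphol, J.; and Rao, S. 2006. Planar Graphs, Negative Weight Edges, Shortest Paths, and Near Linear Time. *Journal of Computer and System Sciences* 72(5).

Gawrychowski, P.; Gorbachev, E.; and Kociumaka, T. 2024. Core-Sparse Monge Matrix Multiplication: Improved Algorithm and Applications. arXiv:2408.04613.

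Kaplan, H.; Mozes, S.; Nussbaum, Y.; and Sharir, M. 2012. Submatrix Maximum Queries in Monge Matrices and Monge Partial Matrices, and Their Applications. In *SODA*.

Klein, P. N. 2005. Multiple-Source Shortest Paths in Planar Graphs. In *SODA*.

Koenig, S.; and Likhachev, M. 2002. D* Lite. In *AAAI*.

Larson, R. C.; and Li, V. O. K. 1981. Finding Minimum Rectilinear Distance Paths in the Presence of Barriers. *Networks* 11(3).

Lipton, R. J.; and Tarjan, R. E. 1980. Applications of a Planar Separator Theorem. *SIAM Journal on Computing* 9(3).

Mitchell, J. S. B. 1992. $L_1$ Shortest Paths among Polygonal Obstacles in the Plane. *Algorithmica* 8.

Mitchell, J. S. B.; Mount, D. M.; and Papadimitriou, C. H. 1987. The Discrete Geodesic Problem. *SIAM Journal on Computing* 16(4).

Mozes, S.; and Wulff-Nilsen, C. 2010. Shortest Paths in Planar Graphs with Real Lengths in $O(n\log^2n/\log\log n)$ Time. In *ESA*.

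Sui, T. 2026. Key-Interval A*: Accelerating Grid Pathfinding via Structural Abstraction. arXiv preprint, July 2026.

Ullman, J. D.; and Yannakakis, M. 1991. High-Probability Parallel Transitive-Closure Algorithms. *SIAM Journal on Computing* 20(1).

Uras, T.; Koenig, S.; and Hernández, C. 2013. Subgoal Graphs for Optimal Pathfinding in Eight-Neighbor Grids. In *ICAPS*.

Wang, H. 2019. A Divide-and-Conquer Algorithm for Two-Point $L_1$ Shortest Path Queries in Polygonal Domains. In *SoCG*. arXiv:1903.01417.
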